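# The Price of Globalization in Robust Optimization:

Claude

*Autonomous unpublished manuscript*

## Comprehensive Robust Counterparts with Many Data Blocks

**Abstract.** In this paper, we compare a Comprehensive Robust Counterpart with the family of ordinary robust counterparts that it combines. We consider $T$-stage problems with linear observations and unconstrained decisions, where the loss is a seminorm of an affine function of decisions and data. The data consist of $L$ blocks, and the allowed loss is an increasing affine function of the distances from the blocks to their normal ranges. Suppose that this allowance can be met whenever bounds on the $L$ distances are announced in advance. By what factor must it be multiplied when they are not?

We prove that the worst-case factor, over all dimensions, is of order $\min\{T,L/\ln^2L\}$. When only affine decision rules are admitted, it is of order $L$, already for one stage. The results apply to finite-horizon output-feedback control of linear systems.

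## 1. Introduction

We study the cost of asking one decision rule to serve all sizes of data perturbations. We first recall the model in which this requirement arises.

*Comprehensive Robust Counterparts.* Ben-Tal, Boyd and Nemirovski [1] split the uncertain data $\zeta$ into blocks $\zeta^1,\dots,\zeta^L$, each with its own normal range. A constraint may be violated by at most $\sum_\ell\alpha_\ell\rho_\ell(\zeta)$, where $\rho_\ell(\zeta)$ is the distance from $\zeta^\ell$ to its normal range and $\alpha_\ell$ is a *partial sensitivity*. For a constraint $\|F(u,\zeta)\|\le\sigma$ on decisions $u$, their Comprehensive Robust Counterpart (CRC) reads

$$\|F(u(\zeta),\zeta)\|\le\sigma+\sum_{\ell=1}^L\alpha_\ell r_\ell\quad\text{whenever }\rho_\ell(\zeta)\le r_\ell,\ \ell=1,\dots,L.\tag{1}$$

There are two ways to quantify over the *level* $r\in\mathbf R^L_+$.

**A.** *A rule for each level.* For every $r$, some non-anticipative rule $u(\cdot)$ satisfies (1). This is a family of Adjustable Robust Counterparts [2].

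**B.** *One rule for all levels.* Some non-anticipative rule satisfies (1) for every $r$. This is the CRC.

In case B the decision maker does not know in advance how far the data will deviate, or in which blocks.

*The goal* of this paper is to find the factor by which the right-hand side of (1) must be multiplied for A to imply B. We call it the *price of globalization*. For $F$ jointly affine, $\|\cdot\|$ a seminorm, unconstrained decisions and linear observations, we obtain the following worst-case values over problems with $T$ stages and $L\ge2$ blocks.

**I.** For arbitrary rules, the price is $\min\{T,L/\ln^2L\}$, up to absolute constant factors. The lower bound holds even if the rules in A are linear.

**II.** If the rules in both A and B must be affine, as in [1], the price lies between $L$ and $2L+2$ for every $T$.

The factor multiplies $\sigma$ as well as the $\alpha_\ell$. When $\sigma=0$, the constraint remains exact on the normal range and only the sensitivities grow. The upper bounds do not depend on dimensions, while the lower bounds use high-dimensional blocks. We do not optimize the absolute constants.

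*Earlier work.* The model of [1] was developed further as Globalized Robust Optimization [3, 4], and is related to robust satisficing [5]. The closest results that we know of in the literature concern one unknown radius and one stage. Lepskii's method [6] adapts an estimator to an unknown member of a nested family. Kurtz and Van Parys [7] extend it to static decisions, compared with an oracle that knows the radius. Krieg and Kritzer [8] show that in linear recovery problems an error bound on the unit ball extends to the whole space at a cost of a factor two. In control, Yu and Ho [9] blend state-feedback controllers designed for different disturbance magnitudes, and Ho et al. [10] select on-line a model consistent with the observations.

We borrow this last idea, along with the doubling technique of on-line algorithms [11] and Yao's averaging argument for lower bounds [12]. A one-radius method can be applied to (1) by replacing every $r_\ell$ with a common normalized radius, but that step alone can cost a factor $L$. Result I shows that the possible saving on long horizons is precisely of order $\ln^2L$. Result II shows that affine rules cannot obtain it.

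Section 2 defines the price and explains the restrictions on the loss. Sections 3 and 4 prove I and II, respectively. Section 5 translates the results to linear dynamical systems.

## 2. The price of globalization

### *2.1. The setup*

*2.1.1. Data.* As in [1], block $\ell$ comes with:

- a nonempty compact convex normal range $\mathcal U_\ell$;
- a closed convex cone $\mathcal L_\ell$;
- a Minkowski function $\phi_\ell$, that is, a real-valued sublinear function which is positive outside the origin.

All spaces are finite-dimensional. The possible data form the set $\mathcal Z=\prod_\ell(\mathcal U_\ell+\mathcal L_\ell)$. We put

$$\rho_\ell(\zeta)=\min\{\phi_\ell(\zeta^\ell-v):v\in\mathcal U_\ell,\ \zeta^\ell-v\in\mathcal L_\ell\},\qquad\mathcal Z(r)=\{\zeta\in\mathcal Z:\rho(\zeta)\le r\}.$$

The sets $\mathcal Z(r)$ are compact, and $\{(\zeta,r):\zeta\in\mathcal Z(r)\}$ is closed and convex. In particular, every $\rho_\ell$ is convex. We fix a point $\zeta_0\in\mathcal Z(0)$ and write $|r|=\sum_\ell r_\ell$.

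*2.1.2. Decisions and loss.* At time $t=1,\dots,T$ we observe $P_t\zeta$, where $P_t$ is a given matrix, and then choose a vector $u_t$ in a given linear space. It is convenient to add a time $T+1$, with $P_{T+1}=I$ and no decision. We write $\xi\equiv_t\xi'$ if $P_s\xi=P_s\xi'$ for all $s\le t$. Thus $\equiv_0$ always holds, and $\equiv_{T+1}$ is equality.

A *law* is a map $\zeta\mapsto u=\pi(\zeta)$ whose component $u_t$ depends only on $P_1\zeta,\dots,P_t\zeta$. Its *loss* at $\zeta$ is $\|F(\pi(\zeta),\zeta)\|$, where $F$ is jointly affine and $\|\cdot\|$ is a seminorm.

### *2.2. Targets and their price*

A *target* is a function $g(r)=\sigma+\sum_\ell\alpha_\ell r_\ell$ with $\sigma\ge0$ and all $\alpha_\ell>0$.

**Definition 1.** *A target is* levelwise achievable *if for every $r\in\mathbf R^L_+$ there is a law $\pi^r$ with loss at most $g(r)$ on $\mathcal Z(r)$. The* price of globalization *$\Pi(L,T)$ is the infimum of the numbers $C$ such that, for every problem with $L$ blocks and $T$ stages and every levelwise achievable target $g$, some law $\pi$ satisfies*

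$$\|F(\pi(\zeta),\zeta)\|\le C\,g(\rho(\zeta))\quad\forall\zeta\in\mathcal Z.\tag{2}$$

*The quantity $\Pi_{\rm aff}(L,T)$ is defined in the same way, with $\pi$ and all $\pi^r$ required to be affine.*

Both quantities are nondecreasing in $L$ and $T$, since one can add blocks equal to zero and idle stages. Both are at least 1, as the example $F(u,\zeta)=\zeta^1\in\mathbf R$ shows.

Several constraints with proportional targets fit Definition 1, because a weighted maximum of seminorms is a seminorm. The next examples show that without proportionality, or without symmetry of the loss, there is no finite bound even for $T=1$. In both, $0<\epsilon<1$ and the cones are the whole spaces.

*Example 1: Non-proportional targets.* Let $\zeta^1,\zeta^2$ be scalars with $\rho_\ell=|\zeta^\ell|$. We observe $\zeta^1+\zeta^2$, and the loss $|u-\zeta^1|$ must meet both targets $r_1+\epsilon r_2$ and $\epsilon r_1+r_2$. Given $r$, one of the laws $u=0$ and $u=\zeta^1+\zeta^2$ has loss at most $\min\{r_1,r_2\}$. A single law must take the same decision at $(1,0)$ and $(0,1)$, so it needs $C\ge1/(2\epsilon)$.

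*Example 2: One-sided loss.* Let $L=1$, $\mathcal U_1=\{(x,\epsilon x):0\le x\le1\}$ and $\phi_1=\|\cdot\|_\infty$. We observe $\zeta_2$, and the loss is $\max\{0,\zeta_1-u,\epsilon u-\zeta_2\}$. The law $u=\min\{1,(\zeta_2+r)/\epsilon\}$ has loss at most $r$ on $\mathcal Z(r)$. A law with loss at most $C\rho(\zeta)$ must take $u=0$ at $\zeta=0$, and hence at $\zeta=(1,0)$. There the loss is 1 and $\rho\le\epsilon$, so $C\ge1/\epsilon$.

## 3. Evaluating $\Pi(L,T)$

In Sections 3.1–3.3 we fix a levelwise achievable target and laws $\pi^r$. Replacing $\phi_\ell$ with $\alpha_\ell\phi_\ell$, we assume that $g(r)=\sigma+|r|$.

### *3.1. Superposition of laws*

Consider a deterministic procedure that reads the observations one after another. A *correction opened at time* $\tau\le T+1$ is a quadruple $(\lambda,r,\xi^+,\xi^-)$, with $\lambda\ge0$ and $\xi^\pm\in\mathcal Z(r)$, such that:

1. the decision to open it, and the values of $\lambda$ and $r$, are determined by the observations up to time $\tau$;
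2. for every $t\ge\tau$, the vectors $P_s\xi^\pm$, $s\le t$, are determined by the observations up to time $t$;
3. $\xi^+\equiv_{\tau-1}\xi^-$.

The vectors $\xi^\pm$ themselves may be settled later than $\tau$. The *cost* of the correction is $2\lambda g(r)$.

**Proposition 1.** *Suppose that for every $\zeta\in\mathcal Z$ the procedure opens finitely many corrections, and that they satisfy*

$$\zeta=\zeta_0+\sum\lambda(\xi^+-\xi^-).\tag{3}$$

*Then there is a law whose loss at every $\zeta$ is at most $\sigma$ plus the total cost of these corrections.*

*Proof.* Set

$$u=\pi^0(\zeta_0)+\sum\lambda\,[\pi^r(\xi^+)-\pi^r(\xi^-)].$$

By property 3, corrections opened after time $t$ contribute nothing to $u_t$. By properties 1 and 2, the other contributions to $u_t$ are known at time $t$. Thus $u$ is a law. Since $F$ is affine, (3) gives

$$F(u,\zeta)=F(\pi^0(\zeta_0),\zeta_0)+\sum\lambda\,[F(\pi^r(\xi^+),\xi^+)-F(\pi^r(\xi^-),\xi^-)],$$

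and the triangle inequality completes the proof. □

*Witnesses and bridges.* A *witness at time* $t$ is a point $\eta\in\mathcal Z$ with $\eta\equiv_t\zeta$, selected from the observations up to time $t$. All selections below follow fixed deterministic rules. The point $\zeta_0$ is a witness at time 0.

Let $\eta$ and $\eta'$ be witnesses at times $t-1$ and $t$. The *bridge of weight $\lambda$* between them is the correction

$$(\lambda,\ \rho(\eta)+\rho(\eta'),\ \eta',\ \eta),$$

opened at time $t$. Its cost is at most $2\lambda[g(\rho(\eta))+g(\rho(\eta'))]$. Put

$$g_t=\min\{g(\rho(\eta)):\eta\in\mathcal Z,\ \eta\equiv_t\zeta\},$$

so that $\sigma=g_0\le g_1\le\dots\le g_{T+1}=g(\rho(\zeta))$.

**Corollary 1.** $\Pi(L,T)\le4T+5$.

*Proof.* Starting from $\zeta_0$, select at each time a witness attaining $g_t$, and join consecutive witnesses by bridges of weight 1. The last witness is $\zeta$, so (3) holds. Each of the $T+1$ bridges costs at most $4g(\rho(\zeta))$, and $\sigma\le g(\rho(\zeta))$. □

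### *3.2. A construction for long horizons*

A law $\pi^r$ whose radii all equal $f$ can accommodate a share $2^{-j}$ of a witness whose radii are as large as $2^jf$. We shall feed one such law a mixture of shares for $j=1,\dots,J$, arranged so that their demands on any one block are summable. This saves a factor $J$. A second factor $J$ is saved because the data cannot often invalidate most of the $J$ scales at once.

Assume that $L\ge64$, and set

$$f=L^{-1/3},\qquad J=\lfloor\tfrac16\log_2L\rfloor,\qquad M=J2^{J-1}.\tag{4}$$

*3.2.1. Phases and tokens.* Let $G_t$ be the smallest integer power of 2 that is at least $g_t$, with $G_t=0$ if $g_t=0$. A *phase* is a maximal interval in $\{1,\dots,T+1\}$ on which $G_t$ has a constant value $G$.

We maintain $M$ *tokens*, each of weight $1/M$. At the end of time $t\ge1$, every token holds a witness $\eta$ at time $t$ with $g(\rho(\eta))\le G_t$. Initially all tokens hold $\zeta_0$. In a phase with $G=0$ we use the bridges of Corollary 1, which then cost nothing.

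Now fix a phase with $G>0$. Within it, we measure $\sigma$, radii and costs in units of $G$. For $t$ in the phase, let

$$W_t=\{r\ge0:\ \sigma+|r|\le1,\ \ \eta\equiv_t\zeta\text{ for some }\eta\in\mathcal Z(r)\}.$$

These sets are nonempty, compact and convex, and they decrease with $t$.

*3.2.2. Banks, cells and marks.* During the phase we open *banks* $1,2,\dots$. The counter $k$ is the number of banks opened so far. Bank $i$ consists of *cells* $(i,j)$, $j=1,\dots,J$, and cell $(i,j)$ has $2^{J-j}$ *seats*, each with room for one token.

Cell $(i,j)$ is *current* while $i\le k<i+2^j$. It is *live* if it is current and has not been declared *failed*. All cells cease to be live when the next phase begins.

We also *mark* some block indices $\ell$. We denote by $k_\ell$ the value of the counter when $\ell$ is marked. Each phase starts with $k=0$ and no marks. A current cell has a *box* $q^{ij}\in\mathbf R^L$, given by

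$$q^{ij}_\ell=\begin{cases}f,&\ell\text{ is unmarked},\\[2pt] f\sqrt{2^j(k_\ell-i+1)},&\ell\text{ is marked and }k_\ell\ge i,\\[2pt] 2,&\ell\text{ is marked and }k_\ell<i.\end{cases}\tag{5}$$

All entries are at least $f$. In the middle case $1\le k_\ell-i+1\le2^j$, since the cell is current.

*3.2.3. The procedure at time $t$.* After observing $P_t\zeta$, repeatedly apply the first applicable rule below, until neither applies.

**R.1.** Suppose that some live cell has a box $q$ such that no $r\in W_t$ satisfies $r\le q$. Declare one such cell failed. We have $\min_{r\in W_t}\max_\ell r_\ell/q_\ell>1$, so the minimax theorem provides a probability vector $p$ with

$$\sum_\ell p_\ell r_\ell/q_\ell>1\quad\forall r\in W_t.\tag{6}$$

Mark every unmarked $\ell$ with $p_\ell\ge f/4$.

**R.2.** If the live cells have fewer than $M$ seats in total, open a new bank.

When the repetition stops, every live cell $(i,j)$ selects a witness $\eta$ at time $t$ such that

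$$\rho(\eta)\le q^{ij},\qquad g(\rho(\eta))\le1.\tag{7}$$

This is possible because R.1 does not apply.

Tokens seated in live cells stay in their seats. Every other token takes a free seat in a live cell, which is possible because R.2 does not apply. For each token that moves, we open a bridge of weight $1/M$ from the witness it held at time $t-1$ to the witness of its new cell. Every token now holds the witness just selected by its cell.

Tokens never leave live cells, and cells never become live again. Hence each seat is taken at most once.

### *3.3. Analysis of the construction*

We first bound the work done in a phase. The bounds also show that the repetition of R.1 and R.2 stops.

**Proposition 2.** *In one phase, at most $10/f$ cells fail, at most $40/f^2$ indices are marked, and at most $2^J+20/(fJ)$ banks are opened.*

*Proof.* The argument applies to any finite initial part of the run. Let $r^*$ belong to the last set $W_t$ of the phase, and therefore to all of them. Note that $|r^*|\le1$.

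Consider the failure of a cell $(i,j)$, and put $r=r^*$ in (6). Indices with $p_\ell<f/4$ contribute at most $1/4$ to the sum. Indices with $r^*_\ell\le q_\ell/2$ contribute at most $1/2$. Hence some $\ell$ satisfies

$$p_\ell\ge f/4,\qquad r^*_\ell>q_\ell/2.$$

Charge the failure to this $\ell$. The third case of (5) is impossible, since $r_\ell^*\le1$.

In the first case of (5), $r^*_\ell>f/2$ and $\ell$ now becomes marked. This occurs at most $2/f$ times in total.

In the second case, put $x=2r^*_\ell/f$ and $\Delta=k_\ell-i+1$. Then $1\le\Delta\le2^j$ and $2^j\Delta<x^2$. For fixed $\ell$, the pair $(\Delta,j)$ determines the cell. The number of such failures charged to $\ell$ is therefore at most

$$\sum_{j\ge1}\min\{2^j,x^22^{-j}\}\le\sum_{2^j\le x}2^j+\sum_{2^j>x}x^22^{-j}\le4x.$$

Summation over $\ell$ gives at most $8/f$. Thus there are at most $10/f$ failures. Each marks at most $4/f$ indices, which proves the second claim.

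Finally, suppose that R.2 is applied when the counter equals $k\ge2^J$. For each $j$ there are then $2^j$ current cells, so the current cells have $J2^J=2M$ seats. More than $M$ of these seats belong to failed cells. A cell $(i,j)$ has $2^{J-j}$ seats and is current for $2^j$ values of $k$. If $n$ banks have been opened, summation over $k$ yields

$$(n-2^J)M\le2^J\cdot10/f,$$

which is the third claim. □

The next statement shows that a whole bank can be served by a single correction.

**Proposition 3.** *For $L\ge64$ and all $T$, one has $\Pi(L,T)\le1+16128\,L/J^2$, with $J$ given by* (4).

*Proof.* (i) *The correction of a bank.* Let bank $i$ be opened at time $\tau$. Consider those of its cells that are live at the end of time $\tau$; no token ever enters its other cells. Let $N\le2^J$ be the number of their seats, and ignore the bank if $N=0$.

For each of these seats $x$, let $\eta_x^+$ be the last witness ever selected by its cell. If the seat is taken, let $\eta_x^-$ be the witness selected by the cell at the time it is taken. Otherwise put $\eta_x^-=\eta_x^+$. Define

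$$\lambda=\frac NM,\qquad\xi^\pm=\frac1N\sum_x\eta_x^\pm,\qquad r_\ell=\begin{cases}1,&\ell\text{ was marked before bank }i\text{ was opened},\\5f2^J/N,&\text{otherwise}.\end{cases}$$

We claim that this is a correction opened at time $\tau$. Property 1 is clear. At the end of any time $t\ge\tau$, each $\eta^\pm_x$ either has already been identified, or is known to be a witness selected at a time $\ge t$. In the latter case $\eta_x^\pm\equiv_t\zeta$. This gives property 2. All the $\eta_x^\pm$ are selected at times $\ge\tau$, which gives property 3.

It remains to check that $\xi^\pm\in\mathcal Z(r)$. If $\ell$ was marked before the bank was opened, then (7) and convexity give $\rho_\ell(\xi^\pm)\le1$. For any other $\ell$, let $\Delta=k_\ell-i+1$, with $\Delta=\infty$ if $\ell$ is never marked in this phase. By (5) and (7), every witness of cell $(i,j)$ has

$$\rho_\ell\le f\ \text{ if }2^j<\Delta,\qquad\rho_\ell\le f\sqrt{2^j\Delta}\ \text{ if }2^j\ge\Delta.$$

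By convexity,

$$\rho_\ell(\xi^\pm)\le\frac{f2^J}N\Big[\sum_{j\ge1}2^{-j}+\sum_{j:\,2^j\ge\Delta}\sqrt{\Delta/2^j}\Big]\le\frac{f2^J}N\Big[1+\frac1{1-2^{-1/2}}\Big]\le r_\ell.$$

(ii) *Identity* (3). Follow one token. Each change of seat is accounted for by a bridge. During its stay in seat $x$, its witness changes from $\eta_x^-$ to $\eta_x^+$, and the bank's correction contains the term $(\eta_x^+-\eta_x^-)/M$. The token starts with $\zeta_0$ and ends with a witness at time $T+1$, which is $\zeta$. Its terms therefore add up to $(\zeta-\zeta_0)/M$. Seats that are never taken contribute zero, so summation over the tokens gives (3).

(iii) *Cost.* By Proposition 2, the correction of a bank costs at most

$$\frac{2N}M\Big[1+\frac{40}{f^2}+\frac{5fL2^J}N\Big]\le\frac4J\,[1+45L^{2/3}]\le\frac{184L^{2/3}}J.$$

At most $2^J$ bridges lead into the bank. Each costs at most $4/M$, even when it starts from a witness of the preceding phase. Together they cost at most $8/J$.

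Since $J2^J\le4^J\le L^{1/3}$, Proposition 2 bounds the number of banks by $21L^{1/3}/J$. In the original units, the phase thus costs at most

$$21\cdot192\,\frac L{J^2}\,G=4032\,\frac L{J^2}\,G.$$

The positive values of $G$ are distinct powers of 2, and their sum is at most $2G_{T+1}\le4g(\rho(\zeta))$. Proposition 1 completes the proof. □

### *3.4. A matching lower bound*

In this subsection $J$ takes a new value.

**Proposition 4.** *Let $L\ge2$ and $J=\lceil\log_2L\rceil$, and let $m$ be an integer with $1\le m\le L/J^2$. There is an $m$-stage problem with $L$ blocks in which the target $g(r)=15|r|$ is levelwise achievable by linear laws, while every law satisfying* (2) *has $C\ge2m/75$. Its normal ranges are $\{0\}$, its cones are the whole spaces, the $\phi_\ell$ are weighted $\|\cdot\|_1$-norms, and the loss is measured in the $\|\cdot\|_\infty$-norm.*

*Proof.* (i) *The problem.* A *letter* is a pair $(\ell,\kappa)\in\{1,\dots,L\}\times\{0,\dots,J\}$. In a random letter, $\ell$ is uniform and $\kappa$ is independent of it, with $\mathrm{Prob}\{\kappa\ge j\}=2^{-j}$ for $0\le j\le J$. Thus $\mathbf E\,2^\kappa=J/2+1$.

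Let $\Omega$ be the set of words $\omega=((\ell_1,\kappa_1),\dots,(\ell_m,\kappa_m))$, with independent letters. Write $\omega^t$ for the prefix of length $t$. For $z\in\mathbf R^\Omega$ and a word $\nu$ of length at most $m$, let $z[\nu]$ be the sum of $z_\omega$ over all $\omega$ beginning with $\nu$.

Each block $\zeta^\ell$ lies in $\mathbf R^\Omega$, and

$$\phi_\ell(z)=\sum_\omega\delta_\ell(\omega)|z_\omega|,\qquad\delta_\ell(\omega)=\frac1L\Big[1+J\sum_{t:\,\ell_t=\ell}2^{\kappa_t}\Big].$$

Put $c=L^{-1}\sum_\ell\zeta^\ell$. At time $t$ we observe $c[\nu]$ for all words $\nu$ of length $t-1$. At time 1 we also observe all the differences $\zeta^\ell-c$.

The decision $u_t$ ranges over the linear space of functions on words of length $t$ such that $\mathbf E_x\,u_t(\nu x)=0$ for every $\nu$ of length $t-1$, where $x$ is a random letter. The loss is $\max_\omega|F_\omega|$, with

$$F_\omega(u,\zeta)=\sum_{t=1}^m\big(c[\omega^{t-1}]-u_t(\omega^t)\big).$$

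(ii) *One law for all levels.* Draw $\omega$ at random, and let every block be the unit vector indexed by $\omega$. Then $c[\omega^{t-1}]=1$ for all $t$. The observations up to time $t$, and hence the function $u_t$, depend only on $\omega^{t-1}$. Therefore $\mathbf E\,u_t(\omega^t)=0$ and $\mathbf E\,F_\omega=m$. On the other hand,

$$\mathbf E\,|\rho(\zeta)|=\mathbf E\sum_\ell\delta_\ell(\omega)=1+\frac{mJ(J/2+1)}L\le\frac52.$$

Thus (2) implies $m\le15\cdot\frac52\,C$.

(iii) *A law for a given level.* Fix $r$, put $s=|r|$, and let $\zeta\in\mathcal Z(r)$. Then $\|\zeta^\ell\|_1\le Lr_\ell$ and $\|c\|_1\le s$. Call an index $\ell$, and any letter containing it, *light* if $r_\ell\le2s/L$. At least half of the indices are light.

For a word $\nu$, let $h(\nu)$ be the largest $\kappa$ among its light letters, and let $\ell(\nu)$ be the index in the first light letter attaining it. Put $a(\nu)=\zeta^{\ell(\nu)}[\nu]$. If $\nu$ has no light letters, put $h(\nu)=-1$ and $a(\nu)=c[\nu]$. The definition of the weights gives

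$$|a(\nu)|\le s\ \text{ if }h(\nu)=-1,\qquad|a(\nu)|\le\frac{2s}{J2^{h(\nu)}}\ \text{ if }h(\nu)\ge0.\tag{8}$$

Every difference $c[\nu]-a(\nu)$ is known at time 1. Hence $a(\nu)$ is known as soon as $c[\nu]$ is, and the function

$$D(\omega)=\sum_{t=1}^m\big(c[\omega^{t-1}]-a(\omega^{t-1})\big)$$

is known at time 1. The empty word contributes zero to $D$. A word of length $t\ge1$ has probability at most $L^{-t}$, and the sum of $|c[\nu]-a(\nu)|$ over all words of that length is at most $\|c\|_1+\sum_\ell\|\zeta^\ell\|_1\le(L+1)s$. It follows that

$$|\mathbf E D|\le\frac{L+1}{L-1}\,s\le3s.$$

For $h(\nu)<J$, let $p(\nu)$ be the probability that $h(\nu x)>h(\nu)$. Then $p(\nu)\ge2^{-h(\nu)-2}$. Put

$$\theta(\nu x)=\begin{cases}\mathbf 1\{h(\nu x)>h(\nu)\}/p(\nu),&h(\nu)<J,\\1,&h(\nu)=J,\end{cases}$$

so that $\mathbf E_x\theta(\nu x)=1$. Choose

$$u_t(\nu x)=\mathbf E[D\mid\omega^t=\nu x]-\mathbf E[D\mid\omega^{t-1}=\nu]+a(\nu)\big(1-\theta(\nu x)\big).$$

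This decision has conditional mean zero and is linear in the observations available at time $t$. Substitution gives

$$F_\omega=\mathbf ED+\sum_{t=1}^ma(\omega^{t-1})\,\theta(\omega^t).$$

A term of the sum can be nonzero only if $h$ increases at that step or already equals $J$. We bound these terms by (8):

- an increase from $-1$ occurs at most once and contributes at most $2s$;
- there are at most $J$ other increases, each contributing at most $8s/J$;
- the steps starting from $h=J$ together contribute at most $2sm/(J2^J)\le2s$.

Hence $|F_\omega|\le(3+2+8+2)s=15s$ for every $\omega$. □

### *3.5. Summary*

The preceding bounds determine the order of the price in both parameters.

**Theorem 1.** *For the problems and targets of Section 2, there are absolute constants $c_1,c_2>0$ such that, for all $L\ge2$ and $T\ge1$,*

$$c_1\min\Big\{T,\frac L{\ln^2L}\Big\}\le\Pi(L,T)\le c_2\min\Big\{T,\frac L{\ln^2L}\Big\}.$$

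*The lower bound remains valid if the laws $\pi^r$ are required to be linear.*

*Proof.* The upper bound follows from Corollary 1 and Proposition 3. For $L<64$, use also $\Pi(L,T)\le\Pi(64,T)$.

For the lower bound, apply Proposition 4 with $m=\min\{T,\lfloor L/\lceil\log_2L\rceil^2\rfloor\}$. This number vanishes for only finitely many $L$, and for them the bound $\Pi\ge1$ suffices. □

*Remark 1.* The blocks in Proposition 4 have dimension exponential in $m$. We do not know whether the same lower bound holds in dimension polynomial in $L$.

## 4. Affine laws

The CRC of [1] is formulated for affine laws, for the sake of tractability. Within this class, neither a short horizon nor the logarithmic saving is available.

**Theorem 2.** *For the problems and targets of Section 2, and all $L,T\ge1$,*

$$L\le\Pi_{\rm aff}(L,T)\le2L+2.$$

*Proof.* (i) *Upper bound.* Normalize $g(r)=\sigma+|r|$. Take the affine law for $r=(\delta,\dots,\delta)$, where $\delta>0$. Let $H^\delta(\zeta)$ be the resulting value of $F$, and let $H^\delta_\ell$ be its linear part on block $\ell$.

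We have $\|H^\delta(\zeta)\|\le\sigma+L\delta$ on $\mathcal Z(r)$. Comparing $\zeta_0$ with its perturbations in block $\ell$, and using homogeneity, we obtain

$$\|H_\ell^\delta e\|\le2(L+\sigma/\delta)\,\phi_\ell(e)\quad\forall e\in\mathcal L_\ell.$$

As in [1, Corollary 1], split each block into a normal part and a deviation. This yields

$$\|H^\delta(\zeta)\|\le\sigma+L\delta+2(L+\sigma/\delta)\,|\rho(\zeta)|\quad\forall\zeta\in\mathcal Z.$$

If $\sigma>0$, the choice $\delta=\sigma$ gives (2) with $C=2L+2$.

If $\sigma=0$, restrict the maps $\zeta\mapsto F(\pi(\zeta),\zeta)$, with $\pi$ affine, to $\mathcal Z$, and take their values modulo the null space of $\|\cdot\|$. They form a finite-dimensional affine space of functions. In it the family $H^\delta$, $\delta\le1$, is pointwise bounded and hence bounded. Any limit point as $\delta\to0$ comes from an affine law satisfying (2) with $C=2L$.

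(ii) *Lower bound.* It suffices to take $T=1$. We use a trace argument of the kind familiar from the theory of projection constants. Fix $\epsilon>0$. Choose orthonormal bases $\mathcal B_1,\dots,\mathcal B_L$ of $\mathbf R^n$ such that $|\langle b,b'\rangle|\le\epsilon$ for vectors from different bases. For large $n$, independent random bases have this property with positive probability.

Let $\phi_\ell$ be the norm with unit ball $B_\ell=\mathrm{Conv}(\pm\mathcal B_\ell)$, and let $\mathcal U_\ell=\{0\}$ and $\mathcal L_\ell=\mathbf R^n$. We observe all the differences $\zeta^\ell-\zeta^1$. The loss is $\|\zeta^1-u\|$, in the norm with unit ball $B=B_1+\dots+B_L$. The outcomes of affine laws are exactly the maps

$$\zeta\mapsto w+\sum_\ell S_\ell\zeta^\ell,\qquad\sum_\ell S_\ell=I.$$

Given $r>0$, take $w=0$ and $S_\ell=(\beta/r_\ell)I$, where $\beta=(\sum_\ell1/r_\ell)^{-1}$. On $\mathcal Z(r)$ the outcome lies in $\beta B$, and $\beta\le|r|/L^2$. If some $r_\ell=0$, take $S_\ell=I$ and the other matrices zero. Thus the target $|r|/L^2$ is levelwise achievable by linear laws.

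Now let an affine law satisfy (2). Taking $\zeta=0$ gives $w=0$. Some $S_\ell$ has trace at least $n/L$, so $\langle b,S_\ell b\rangle\ge1/L$ for some $b\in\mathcal B_\ell$. Also $\max_{z\in B}\langle b,z\rangle\le1+L\epsilon$. Apply (2) with $\zeta^\ell=b$ and all other blocks zero:

$$\frac1L\le(1+L\epsilon)\|S_\ell b\|\le(1+L\epsilon)\frac C{L^2}.$$

Since $\epsilon$ is arbitrary, $\Pi_{\rm aff}(L,1)\ge L$. □

## 5. Application: finite-horizon control of a linear dynamical system

Consider the system

$$x_{t+1}=A_tx_t+B_tu_t+R_td_t,\qquad y_t=C_tx_t+D_td_t,\qquad t=1,\dots,T.$$

The data $\zeta=(x_1,d_1,\dots,d_T)$ are split in any way into $L$ blocks, as in Section 2.1.1. The controls are arbitrary functions $u_t=U_t(y_1,\dots,y_t)$. The loss is a seminorm of an affine function of the state-control trajectory.

**Corollary 2.** *Let $L\ge2$, and let $g$ be a target. Suppose that for every $r$ some output-feedback controller has loss at most $g(r)$ on $\mathcal Z(r)$. Then one output-feedback controller has loss at most*

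$$O(1)\min\{T,L/\ln^2L\}\;g(\rho(\zeta))$$

*for all $\zeta\in\mathcal Z$, where $O(1)$ is an absolute constant. Over systems of unrestricted dimensions, this order cannot be improved.*

*Proof.* We use the purified outputs of [1, Section 4.2]. Let $\widehat x_1=0$, $\widehat x_{t+1}=A_t\widehat x_t+B_tu_t$ and $v_t=y_t-C_t\widehat x_t$. The difference $x_t-\widehat x_t$ does not depend on the controls, so $v_t=P_t\zeta$ for a fixed matrix $P_t$.

The vector $\widehat x_t$ is determined by the earlier controls. By induction on $t$, every non-anticipative controller based on $y$ can therefore be rewritten as one based on $v$, and conversely. The trajectory is jointly linear in $(u,\zeta)$, so Theorem 1 gives the upper bound.

Conversely, every problem of Section 2 is a control problem of this kind. Take $x_1=\zeta$, $A_t=I$, $B_t=0$ and $C_t=P_t$, with no inputs $d_t$, and pad the dimensions if necessary. The lower bound of Theorem 1 thus applies as well. □
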